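# A Non-Separable Stochastic Differential Game with Pathwise Unique Dynamics and No Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work constructs a zero-sum stochastic differential game on a ball in $\mathbb R^6$ with the following properties. The drift is continuous and affine in each player's control, every admissible pair of controls gives a pathwise unique solution, and the noise is isotropic and vanishes only on one line segment. Nevertheless, the upper and lower values differ at every interior initial state off that segment. Thus the nondegeneracy assumed in Song and Yin's saddle point theorem for non-separable games cannot be dropped even on a segment. The drift can be given any concave modulus of continuity that violates Osgood's condition. No such example exists with an Osgood drift and a Lipschitz diffusion coefficient.

## I. Introduction

Pursuit problems, queueing networks, and risk-sensitive control lead to two-player games for diffusions, and the noise in these models is often degenerate. A numerical method for such a game has a definite target only when the upper and lower values agree, in which case the game is said to have a saddle point. For Lipschitz coefficients, the classical sufficient condition is that of Isaacs [4]. The Markov chain approximation method [11] asks for less regularity, namely continuous coefficients and uniqueness of the controlled process. On this basis, and with no ellipticity, Kushner [10] obtained saddle points when the two controls enter separately.

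Song and Yin [15] replaced separability by a bi-affine drift and a convex-concave cost; see also [16]. They assume a positive definite, diagonally dominant covariance, which they use to construct transition probabilities. Artificial viscosity serves that purpose equally well, so one might expect the assumption to be removable. The results for irregular coefficients known to us do not decide this. They keep uniform ellipticity [8], assume uniqueness for the Isaacs equation [14], or, in the deterministic case, assume uniqueness for measure-valued controls of the two players jointly [7]. Buckdahn's example of a game without a value (see [12]) is of a different kind, since its players cannot observe each other's actions.

In this paper, we show that the assumption cannot be removed. Our game satisfies all the other hypotheses of [15], with pathwise uniqueness in place of weak uniqueness, and its covariance is a positive multiple of the identity outside one segment. The upper value exceeds the lower value at every interior state off the segment. At the origin, their difference is almost the whole range of the cost. Deleting the noise gives a deterministic game that satisfies Isaacs' condition, has unique forward trajectories for all measurable controls, and has no value on an open set.

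The cause is that rapidly oscillating controls can become correlated in the limit, whereas the uniqueness hypothesis covers only one relaxed control for each player. As a complement, we show that pathwise uniqueness for correlated controls restores the saddle point, for state-dependent running costs and noise that is nondegenerate on the boundary. This is a stochastic version of Kryazhimskii's theorem [7].

Section II formulates the game. Section III gives the existence result. Section IV contains the counterexample, which is our main result. Section V closes with remarks on Markov chain approximations.

## II. Formulation

Let $U=[-1,1]$. We consider the system in $\mathbb R^d$

$$dx=b(x,u_1,u_2)\,dt+\sigma(x)\,dw,\qquad b(x,r_1,r_2)=r_1r_2b^0(x)+r_1b^1(x)+r_2b^2(x)+b^3(x).\tag{1}$$

A control is *admissible* if it is $U$-valued and progressively measurable for a filtration in which $w$ is a Brownian motion. Let $G$ be a closed ball, $\tau$ the exit time from its interior $G^o$, and $\beta>0$. Player 1 minimizes and player 2 maximizes

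$$W(x,u_1,u_2)=E_x\int_0^\tau e^{-\beta t}k(x(t))\,dt .$$

This is the model of [15] with one regime, no terminal cost, and a running cost independent of the controls. Isaacs' condition holds because a bi-affine function on $U^2$ has a saddle point.

As in [10], [15], let $\mathcal L_i(\Delta)$ be the set of *rules* for player $i$. A rule keeps the control constant on each interval $[n\Delta,(n+1)\Delta)$, at a value that is a measurable function of the past of $(w,u_1,u_2)$. Played against an admissible control or against another rule, it determines an admissible pair.

**Definition II.1.** Put

$$V^+_\Delta=\inf_{\mathcal L_1(\Delta)}\sup_{u_2}W,\qquad V^-_\Delta=\sup_{\mathcal L_2(\Delta)}\inf_{u_1}W,\qquad V^+=\inf_\Delta V^+_\Delta,\qquad V^-=\sup_\Delta V^-_\Delta .$$

The game has a *saddle point* at $x$ if $V^+(x)=V^-(x)$.

Playing two rules against each other shows that $V^-\le V^+$. The values in [15] are the limits of $V^\pm_\Delta$ as $\Delta\to0$, so their difference is at least $V^+-V^-$.

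We use the following conditions.

- **(H1)** The functions $b^i$, $\sigma$, and $k$ are bounded and continuous.
- **(H2)** Pathwise uniqueness holds for (1), for every initial state and every admissible pair on any filtered space.
- **(H3)** The matrix $\sigma(x)$ is invertible for $x\in\partial G$.

We also use the Yamada–Watanabe theorem with random inputs [5], [9]. Under (H1), equation (1) has a weak solution for each admissible pair. If (H2) also holds, the solution is an adapted functional of $(w,u)$, and the law of $(w,u)$ determines that of $(x,w,u)$.

**Lemma II.2.** *Conditions (H1)–(H3) imply (A1)–(A3), (A5), and (A7) of [15]. These are continuity of the data, weak well-posedness for every pair $(m_1,m_2)$ of relaxed controls, almost sure continuity of the exit time as a function of the path, and the bi-affine, convex-concave structure.*

**Proof.** Only (A3) and (A5) need an argument. By bi-affinity, a pair of relaxed controls produces the same drift as the ordinary pair $u_i(t)=\int r\,m_{i,t}(dr)$. This gives (A3).

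Just after $\tau$, the squared distance to the center of $G$ has bounded drift, and its quadratic variation grows at a positive rate. By the law of the iterated logarithm, the path almost surely leaves $G$ at once. The exit time, with values in $[0,\infty]$, is continuous at such paths and at paths with $\tau=\infty$. $\Box$

The remaining hypothesis of [15] is that $\sigma\sigma'$ be positive definite and strictly diagonally dominant, which is (A4) there.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It is *Osgood* if $\int_0^1dv/\omega(v)=\infty$. Every modulus is subadditive and satisfies $\theta\omega(v)\le\omega(\theta v)$ for $\theta\in[0,1]$.

## III. Existence of Saddle Points

Let $\phi(r)=(r_1r_2,r_1,r_2)$. A *correlated control* is a progressively measurable process with values in the convex hull of $\phi(U^2)$. It is substituted for $\phi(u)$ in (1). The following proof uses the extremal shift of Krasovskii and Subbotin [6]; see [1] for another stochastic version.

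**Theorem III.1.** *Assume (H1), (H3), and pathwise uniqueness for every correlated control. Then $V_\Delta^+(x)-V_\Delta^-(x)\to0$ for each $x\in G$, so the game has a saddle point. The uniqueness assumption holds in either of the following cases:*

1. *$b^0=0$ and (H2) holds;*
2. *$\sigma$ is Lipschitz and the $b^i$ have an Osgood modulus.*

**Proof.** *Step 1.* Write $I^u(t)=\int_0^t\phi(u)$. Suppose that $u^n,\hat u^n$ are admissible pairs and that $I^{u^n}-I^{\hat u^n}\to0$ locally uniformly, in probability. We claim that $W(x,u^n)-W(x,\hat u^n)\to0$.

The laws of $(x^{u^n},x^{\hat u^n},I^{u^n},w)$ are tight. In any limit $(x,\hat x,I,w)$, the process $w$ is Brownian for the joint filtration and $\dot I$ is a correlated control. The drift terms converge because they are Stieltjes integrals against uniformly Lipschitz integrators. The stochastic integrals converge by the usual Riemann sum argument [11, Ch. 10]. Hence $x$ and $\hat x$ solve the same equation, and they coincide. The cost is a bounded functional of the path, and it is almost surely continuous by the proof of Lemma II.2. The claim follows.

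*Step 2.* Fix a finite $\Delta$-net in $U$. Consider an auxiliary game with $\lceil\Delta^{-2}\rceil$ periods of length $\Delta$, after which both controls are zero. In each period, player 2 chooses a point of the net and player 1 then responds with one. Both observe $w$ and all earlier choices.

There are finitely many action sequences, and the realized cost of each is a bounded function of $w$. Backward induction with conditional expectations gives a value $v_\Delta$. It also gives each player a strategy that guarantees $v_\Delta$ against all adapted choices of the opponent.

*Step 3.* In the original game, player 1 maintains a fictitious play $\hat u$ of the auxiliary game, driven by the same $w$. At time $n\Delta$, put $\xi_n=(I^u-I^{\hat u})(n\Delta)$ and measurably select a saddle point $r^*$ of $\xi_n\cdot\phi$, with $r_1$ minimizing. Player 1 uses $u_1=r_1^*$, takes for $\hat u_2$ a net point nearest to $r_2^*$, and takes for $\hat u_1$ the optimal response from Step 2. This defines a rule in $\mathcal L_1(\Delta)$.

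Whatever $u_2$ is, throughout the period we have

$$\xi_n\cdot\phi(u)\le\xi_n\cdot\phi(r^*)\le\xi_n\cdot\phi(\hat u)+2\Delta|\xi_n| .$$

Hence $|\xi_{n+1}|^2\le|\xi_n|^2+4\Delta^2|\xi_n|+12\Delta^2$. Since $|\xi_n|\le4n\Delta$, we obtain $I^u-I^{\hat u}=O(\sqrt\Delta)$ on bounded time intervals, uniformly in $u_2$. Step 1 gives $V^+_\Delta\le v_\Delta+o(1)$. Exchanging the players gives $V^-_\Delta\ge v_\Delta-o(1)$.

*Step 4.* In case 1, each correlated control has the same drift as an ordinary pair. In case 2, apply Itô's formula to $(|x-\hat x|^2+\epsilon)^{1/2}$ and let $\epsilon\to0$. By Jensen's inequality, $m(t)=E|x(t)-\hat x(t)|$ satisfies $m(t)\le C\int_0^t(\omega(m)+m)$. Osgood's lemma gives $m=0$. $\Box$

## IV. A Game Without Saddle Points

Let $d=6$, $G=\{|x|\le3\}$, and $\Gamma=\{0\}^5\times[-1,1]$.

**Theorem IV.1.** *Let $\omega$ be a modulus that is not Osgood, and let $0<\varepsilon<1/2$. There is a game satisfying (H1)–(H3) with the following properties.*

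*(a) The functions $b^0,b^1,b^2$ are Lipschitz, and $b^3$ has modulus $C\omega$. The coefficient $\sigma$ is a Lipschitz scalar function times the identity, and it vanishes exactly on $\Gamma$. The cost $k$ is smooth and $0\le k\le\beta$, so $0\le W\le1$.*

*(b) $V^-(0)\le\varepsilon$ and $V^+(0)\ge1-\varepsilon$.*

*(c) $V^-(x)<V^+(x)$ for every $x\in G^o\setminus\Gamma$.*

*If $\sigma$ is replaced by $0$, then (H1), (H2), and (b) still hold, and $V^-<V^+$ on a nonempty open set.*

For example, $\omega(v)=v\log^2(1/v)$ near $0$ gives a drift that is Hölder continuous of every order less than one.

The idea is as follows. Correlated controls can keep the state on $\Gamma$, but from the origin every ordinary pair leaves $\Gamma$ at once. Along $\Gamma$, the last coordinate obeys a scalar equation whose right side vanishes on a Cantor set. Near $\Gamma$, it crosses that set slowly if player 1 copies player 2, and quickly if player 2 uses a suitable switching rule. Whoever moves second therefore decides the speed. The gaps of the Cantor set shrink so fast that no ordinary pair can make two solutions separate.

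Three ingredients have precedents. Scalar equations with several flows go back to Beck [2], and the failure of relaxation for non-Lipschitz systems goes back to Pliś [13]. The uniqueness proof uses transversal crossing, in the spirit of Bressan [3].

### A. Construction

**The modulus.** Replace $\omega$ by $v\mapsto\int_0^1\min\{\omega(\theta v),(\theta v)^{2/3}\}\,d\theta$. This smaller modulus is at least $\frac12\min\{\omega(v),v^{2/3}\}$, so it is still not Osgood. We may thus assume that $\omega\in C^1(0,\infty)$ and $\omega(v)\le v^{2/3}$.

Let $\Psi(v)=\int_0^v1/\omega$ and $\eta=\Psi^{-1}$. Then

$$\eta'=\omega(\eta),\qquad \eta(l)\le l^3/27,\qquad\eta'(l)\le l^2/9 .$$

Also $0\le\eta''\le\omega(\eta)^2/\eta\le\eta^{1/3}$, so $\eta\in C^2[0,\infty)$.

**The constants.** Choose $M\ge10^5$ so large that

$$M^{-1}+e^{-\sqrt M}\le\varepsilon,\qquad(1-M^{-1})\big(e^{-9/\sqrt M}-e^{-\sqrt M}\big)\ge1-\varepsilon.\tag{2}$$

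Put $T=1/(2M)$, $\delta=T/M$, and $\beta=\sqrt M/T$.

**The Cantor set.** Let $J_1,J_2,\dots$ be open intervals of lengths $\delta2^{-j^2}$ whose centers are dense in $[0,1]$. Set $F=[\delta,1]\setminus\bigcup_jJ_j$. This set is compact and nowhere dense, and $[0,1]\setminus F$ has measure at most $2\delta$. The components of $\mathbb R\setminus F$ are called *gaps*.

Define $D=0$ on $F$, and $D(c)=(c-c_-)^2(c_+-c)^2$ on a bounded gap $(c_-,c_+)$. On the two unbounded gaps, put $D=v^2/(1+v^2)$ with $v=\operatorname{dist}(c,F)$. Then $D\in C^1$, $0\le D\le1$, and $|D'|\le1$. Set

$$\rho=\eta'\circ D,\qquad\Phi(c)=\int_0^c\rho .$$

The function $\rho$ is $C^1$, takes values in $[0,1/9]$, and vanishes exactly on $F$. In each gap it is first nondecreasing and then nonincreasing, where one part may be empty. The function $\Phi$ is an increasing homeomorphism of $\mathbb R$.

For $l\ge0$, define $\kappa=\kappa(l,z)$ by

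$$z=\Phi(\kappa)+\eta(l)\kappa,$$

and put

$$B(l,a,m,z)=\rho(\kappa)+\eta(l)+M\min\{\eta(l),m\}+\kappa\,\eta'(l)\,a .$$

**The drift.** Write $x=(Y,z)$, where $Y=(y,\lambda,\mu)\in\mathbb R^3\times\mathbb R\times\mathbb R$. Put

$$f(r)=\big(r_1,\;r_2,\;\tfrac12-r_1r_2\big),\qquad\ell(Y)=\max\{|\lambda|,|Y|^3\}.$$

Note that $0<|f|\le3$ on $U^2$. Choose Lipschitz functions $\chi,\chi_-:\mathbb R\to[0,1]$ such that:

- $\chi(z)>0$ exactly when $z>0$, and $\chi(z)=1$ for $z\ge\Phi(\delta)/2$;
- $\chi_-(z)=1$ for $z\le-1/2$, and $\chi_-(z)=0$ for $z\ge-1/4$.

The drifts of $Y$ and $z$ are

$$\begin{aligned}b_Y&=\chi(z)\,\big(f(r),\ |y|,\ |y_1-y_2|\big)-\chi_-(z)\,\omega(|Y|)\,Y/|Y|,\\ b_z&=B\big(\ell(Y),\ \chi(z)|y|,\ |\mu|,\ z\big).\end{aligned}\tag{3}$$

The last term of $b_Y$ is zero at $Y=0$. To make $b$ bounded, multiply (3) by a nonnegative, compactly supported Lipschitz function that equals $1$ for $|x|\le4$. The result has the form (1).

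**The noise.** For $l>0$ and $l+\xi_1>0$, write $Z=\Phi(c)+\eta(l)c$ and define

$$\mathcal E(l,a,m,\xi_1,\xi_2,c)=\frac{B(l+\xi_1,a,m,Z+\xi_2)-B(l,a,m,Z)}{\rho(c)+\eta(l)} .$$

By the implicit function theorem, $\kappa$ is $C^1$ for $l>0$. Hence $\mathcal E$ and $\partial_c\mathcal E$ are continuous, and both vanish when $\xi=0$.

By compactness, for each $R\in(0,1]$ there is $\zeta(R)>0$ with two properties. First,

$$2M\zeta(R)\le\eta(R^2/25),\quad\text{and hence}\quad\zeta(R)\le R^3.\tag{4}$$

Second, whenever $R^2/25\le l\le1$, $a,m\in[0,1]$, $|c|\le3$, and $|\xi_1|,|\xi_2|\le\zeta(R)$,

$$|\mathcal E|+|\partial_c\mathcal E|\le\tfrac12,\qquad|\kappa(l+\xi_1,Z+\xi_2)-c|\le T/2.\tag{5}$$

A number that works for $R$ also works for larger $R$, so we may take $\zeta$ nondecreasing. Set $\zeta(0)=0$.

By piecewise linear interpolation, choose a nondecreasing Lipschitz function $s$ with $0<s(v)\le\min\{v,1\}$ for $v>0$ and

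$$6\,s(2^{-n})^2\le2^{-n-1}M^{-1}\zeta(2^{-n-1})^2,\qquad n\ge0.\tag{6}$$

Define $\sigma(x)=s(\operatorname{dist}(x,\Gamma))\,I$. Condition (H3) is clear.

**The cost.** Let $Q=\{|Y|<1/4,\ |z|<1/4\}$ and $\hat\kappa(x)=\kappa(\ell(Y),z)$. The next lemma shows that $\hat\kappa$ is continuous. We can therefore choose a smooth $k$ with $0\le k\le\beta$ such that, on $\bar Q$,

$$k=0\ \text{ where }\hat\kappa\le3T,\qquad k=\beta\ \text{ where }\hat\kappa\ge4T.\tag{7}$$

### B. Regularity and Pathwise Uniqueness

Let $K=\{0\}^5\times\Phi(F)$.

**Lemma IV.2.** *The function $\kappa$ is continuous, and (H1) and Theorem IV.1(a) hold. Near each point outside $K$, uniformly in $r$,*

$$(x-x')\cdot\big(b(x,r)-b(x',r)\big)\le C|x-x'|^2 .\tag{8}$$

**Proof.** Since $|\Phi(\kappa)|\le|z|$, the function $\kappa$ is locally bounded. On a bounded set, let $c=\kappa(l,z)$, $c'=\kappa(l',z')$, and $v=|l-l'|+|z-z'|$. Then

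$$[\Phi(c)-\Phi(c')]+\eta(l)(c-c')=z-z'-(\eta(l)-\eta(l'))c'.$$

The two terms on the left have the same sign. Therefore

$$|\Phi(c)-\Phi(c')|+\eta(l)|c-c'|\le Cv.\tag{9}$$

It follows that $\kappa$ is continuous, and that it is locally Lipschitz wherever $l>0$ or $z\notin\Phi(F)$.

We have $\rho=\omega(\eta\circ D)$ and $|(\eta\circ D)'|\le\rho$. Subadditivity and (9) give

$$|\rho(c)-\rho(c')|\le\omega(|\Phi(c)-\Phi(c')|)\le\omega(Cv).$$

Similarly, $|\eta'(l)-\eta'(l')|\le\omega(Cv)$. Concavity and (9) give

$$\eta'(l)|c-c'|=\omega(\eta(l))|c-c'|\le C\omega\big(\eta(l)|c-c'|\big)\le C\omega(Cv).$$

Thus $b_z$ has modulus $C\omega$ and is locally Lipschitz off $K$.

For $|Y|\ge|Y'|>0$, the corresponding unit vectors differ by at most $2\min\{1,|Y-Y'|/|Y|\}$. Hence the field $\omega(|Y|)Y/|Y|$ has modulus $3\omega$. It is the gradient of a convex function, so its negative satisfies (8) after multiplication by any nonnegative Lipschitz function. All other terms of (3) are Lipschitz. $\Box$

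A solution may be restarted at a stopping time and conditioned on an event known at that time. The result is again a solution for an admissible pair. The estimates below therefore also hold conditionally after stopping times.

Consider any solution with $Y(0)=0$ and a possibly random $z(0)\in[0,\Phi(1)]$. Let $S$ be the minimum of $T$ and the exit time from $Q$. A star denotes the running maximum of the norm. For $t\le S$, put

$$N=\int_0^t\sigma\,dw,\quad\tilde y=\int_0^t\chi(z)f(u),\quad a=\chi(z)|y|,\quad L=\int_0^ta,\quad R=Y^* .$$

Then

$$y=\tilde y+(N_1,N_2,N_3),\qquad\lambda=L+N_4,\qquad\mu=\int_0^t\chi(z)|y_1-y_2|+N_5.\tag{10}$$

Call a time $t_1\le S$ *quiet* if $N^*(t)\le\zeta(R(t))$ for all $t\le t_1$.

**Lemma IV.3.** *The time $S$ is quiet with probability at least $1-1/M$. Almost surely, some positive time is quiet.*

**Proof.** Let $S_n=S\wedge\inf\{t:|Y(t)|\ge2^{-n}\}$ and $\Omega_n=\{N^*(S_n)>\zeta(2^{-n-1})\}$. In $Q$ we have $\sigma=s(|Y|)I$. Doob's inequality and (6) give $P(\Omega_n)\le2^{-n-1}/M$. In particular, almost surely only finitely many $\Omega_n$ occur.

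If $t\le S$ and $2^{-n-1}\le R(t)<2^{-n}$, then $t\le S_n$. Thus $N^*(t)\le\zeta(R(t))$ outside $\Omega_n$. If $R(t)=0$, then $t\le S_n$ for all $n$, so $N^*(t)=0$. The first assertion follows by summing over $n$. The second follows because $R(t)\to0$ as $t\to0$. $\Box$

**Lemma IV.4.** *Let $t_1$ be quiet, and put $c(t)=\kappa(L(t),z(t)-N_6(t))$. On $(0,t_1]$,*

$$0<R\le2\tilde y^*\le10^{-4},\qquad R^2/25\le L\le R,\qquad0\le c\le2,\qquad|\hat\kappa(x)-c|\le T/2 .$$

*Moreover,*

$$\dot c=1+M\gamma(t)\,q(t,c)+\mathcal E_t(c),\tag{11}$$

*where*

$$\gamma=\min\Big\{1,\frac{|\mu|}{\eta(L)}\Big\},\qquad q(t,c)=\frac{\eta(L(t))}{\rho(c)+\eta(L(t))},\qquad\mathcal E_t(c)=\mathcal E(L,a,|\mu|,N_4,N_6,c),$$

*and $|\mathcal E_t|+|\partial_c\mathcal E_t|\le1/2$ on $[-3,3]$. If $S$ is quiet, then $S=T$.*

**Proof.** Suppose that $R(t)=0$ for some $t>0$. Then $N$ and $\tilde y$ vanish on $[0,t]$. Since $f$ has no zero on $U^2$, this forces $\chi(z)=0$, that is, $z\le0$ on $[0,t]$. But then $z(0)=0$ and $\dot z(0)=\rho(0)>0$, a contradiction. Thus $R>0$.

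By (4), $N^*\le R^3\le R/16$. By (10), $R\le\tilde y^*+2tR+R/16$. Hence $R\le2\tilde y^*\le6T\le10^{-4}$. Clearly $L\le tR\le R$. Since $|f|\le3$, we have $(\tilde y^*)^2\le6\int_0^t\chi|\tilde y|$. Consequently,

$$L\ge(\tilde y^*)^2/6-N^*\ge R^2/24-R^3\ge R^2/25 .$$

It follows that $\lambda\ge R^2/25-R^3\ge|Y|^3$, so $\ell(Y)=L+N_4$.

The function $c$ is continuous on $[0,t_1]$, with $c(0)\in[0,1]$, and it is $C^1$ on $(0,t_1]$. Differentiating $z-N_6=\Phi(c)+\eta(L)c$ gives

$$(\rho(c)+\eta(L))\,\dot c+c\,\eta'(L)\,a=B(L+N_4,a,|\mu|,z),$$

which is (11). As long as $|c|\le3$, (5) applies and gives $1/2\le\dot c\le M+3/2$. Since $(M+3/2)T\le1$, we have $0\le c\le2$ throughout. The bound on $\hat\kappa-c$ is the second part of (5).

Finally, $|z|\le2/9+2\eta(L)+N^*<1/4$. Thus $x(t_1)\in Q$, which proves the last assertion. $\Box$

**Lemma IV.5.** *Condition (H2) holds.*

**Proof.** Take two solutions with the same initial state, noise, and controls. Suppose that they separate with positive probability, and restart at the infimum of the times at which they differ. It suffices to show that they almost surely agree for a further positive time.

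If the starting point is outside $K$, this follows from (8), the Lipschitz property of $\sigma$, and Gronwall's inequality.

Suppose that the starting point is in $K$. Near $K$ we have $\chi=1$, $\chi_-=0$, and $\sigma=s(|Y|)I$, so $Y$ solves a closed equation with Lipschitz coefficients. The two solutions therefore have the same $Y$, $N$, $a$, and $L$ up to some positive time $t_1$. By Lemma IV.3, we may take $t_1$ quiet.

Fix such a sample path. The corresponding functions $c$ and $\bar c$ solve the same equation (11), and $c(0)=\bar c(0)$. We must prove that $\psi=\bar c-c$ vanishes.

Fix $n$. Call a gap *large* if it is unbounded or contains one of $J_1,\dots,J_n$. There are at most $n+2$ large gaps, and the other gaps have total length at most $2^{-n^2}$. Let $\rho_n$ equal $\rho$ on the large gaps and zero elsewhere. It is $C^1$ because $\rho=\rho'=0$ on $F$. Define $q_n$ like $q$, with $\rho_n$ in place of $\rho$. Then $0\le q_n\le1$, and $\partial_tq_n\ge0$ because $L$ is nondecreasing.

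For $\theta\in[0,1]$, the path $c_\theta=c+\theta\psi$ has speed at least $1/2$. The derivative $\partial_cq_n$ can be positive only on at most $n+2$ intervals, on each of which $\rho_n$ is nonincreasing. The path $c_\theta$ crosses each of them at most once, and during a crossing

$$0\le\partial_cq_n(t,c_\theta)\le2\,\frac d{dt}\,q_n(t,c_\theta(t)).$$

Therefore

$$\int_0^{t_1}\big(\partial_cq_n(t,c_\theta)\big)^+dt\le2(n+2).\tag{12}$$

Now write $\dot\psi=A_1\psi+A_2$, where

$$A_1=\int_0^1\big(M\gamma\,\partial_cq_n(t,c_\theta)+\partial_c\mathcal E_t(c_\theta)\big)\,d\theta,\qquad A_2=M\gamma\,\big[(q-q_n)(t,\bar c)-(q-q_n)(t,c)\big].$$

By (12), $\int_0^{t_1}A_1^+\le2M(n+2)+1$. Each of $c$ and $\bar c$ spends time at most $2\cdot2^{-n^2}$ in the gaps that are not large, and $q=q_n$ elsewhere. Hence $\int_0^{t_1}|A_2|\le4M2^{-n^2}$.

Apply Gronwall's inequality on $[t_0,t]$ and let $t_0\downarrow0$. This yields

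$$|\psi(t)|\le4M\,2^{-n^2}e^{2M(n+2)+1},\qquad t\le t_1.$$

Letting $n\to\infty$ gives $\psi=0$. The two $z$-coordinates therefore agree on $[0,t_1]$. $\Box$

### C. Upper and Lower Values

**Lemma IV.6.** *Let $x(0)=0$. Against any rule of player 2, player 1 has an admissible reply with cost at most $\varepsilon$. Against any rule of player 1, player 2 has an admissible reply with cost at least $1-\varepsilon$. The same bounds hold for the conditional cost after a stopping time at which $x=0$.*

**Proof.** We use only that the opponent's control is chosen from the past and is constant between grid times. The last assertion thus follows by restarting. In each case we specify the reply and then estimate on the event that $S$ is quiet. This event has probability at least $1-1/M$. On it, $S=T$, $c(0)=0$, and Lemma IV.4 applies on $(0,T]$.

*Reply of player 1.* Take $u_1=u_2$. Then $\tilde y_1=\tilde y_2$, and (10) and (4) give

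$$|\mu|\le2N^*\le\eta(L)/M.$$

Thus $M\gamma\le1$, and (11) gives $\dot c\le5/2$. Hence $\hat\kappa\le3T$ on $[0,T]$. By (7), no cost accrues before $T$. Therefore $W\le M^{-1}+e^{-\beta T}$, which is at most $\varepsilon$ by (2).

*Reply of player 2.* Put $p=\frac12\tilde y_2-\tilde y_1$. Start with $u_2=1$, and reverse the sign of $u_2$ whenever

$$p=0\quad\text{and}\quad u_1u_2>\tfrac12 .$$

After a reversal, no other can occur until $u_1$ changes. There is thus at most one reversal in each grid interval, and successive stopping times define an admissible control.

Between reversals,

$$\frac d{dt}(u_2p)=\chi(z)\big(\tfrac12-u_1u_2\big)=\frac d{dt}\tilde y_3 .$$

The product $u_2p$ is continuous at reversals, and the switching rule prevents it from becoming negative. Hence $\tilde y_3=u_2p=|p|$.

Put $g=\tilde y_2-\tilde y_1=p+\frac12\tilde y_2$. If $p(t)\ne0$, let $t'$ be the last zero of $p$ before $t$. Then $u_2$ is constant on $(t',t]$, and

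$$u_2(t)\,\big(g(t)-g(t')\big)=|p(t)|+\tfrac12\int_{t'}^t\chi(z)\ge|p(t)| .$$

Thus $|p|\le2g^*$. Since $\tilde y=(g-2p,\,2g-2p,\,|p|)$, we obtain $\tilde y^*\le9g^*$. By Lemma IV.4, $g^*\ge R/18$.

Since $|\dot g|\le2\chi$, we have $(g^*)^2\le4\int_0^t\chi|g|$. Using (10) and $R\le10^{-4}$,

$$\mu\ge\int_0^t\chi|g|-2N^*\ge\frac{R^2}{1296}-2R^3\ge R^3\ge\eta(L).$$

So $\gamma=1$. By (11), $\dot c\ge M$ when $c\in F$, and $\dot c\ge1/2$ always. The time spent with $c\le5T$ is therefore at most $5T/M+4\delta=9T/M$.

It follows that $\hat\kappa\ge4T$, and hence $k=\beta$, on $[9T/M,T]$. The expected cost is at least $(1-M^{-1})(e^{-9/\sqrt M}-e^{-\sqrt M})$, which is at least $1-\varepsilon$ by (2). $\Box$

The next lemma shows that the players cannot avoid the origin, even by cooperating. Let $\tau_0$ be its hitting time.

**Lemma IV.7.** *For every $x\in G^o\setminus\Gamma$,*

$$\pi(x):=\inf_{u_1,u_2}E_x\big[e^{-\beta\tau_0};\ \tau_0<\tau\big]>0 .$$

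**Proof.** Since $\omega$ is concave and not Osgood, $\omega(v)/v\to\infty$ as $v\to0$. Let $H$ be an open ball centered at $(Y,z)=(0,-3/4)$, of radius at most $1/4$, on which $\omega(|Y|)\ge4|Y|$. In $H$ we have $\chi=0$ and $\chi_-=1$. For $Y\ne0$, the drift of $|Y|$ there is

$$-\omega(|Y|)+2s(|Y|)^2/|Y|\le-\omega(|Y|)/2 .$$

Start in $H$, and let $\vartheta$ be the first time at which $Y=0$ or $x\notin H$. The function $\Psi$ is concave and $\Psi'=1/\omega$. By Itô's formula, $\Psi(|Y|)+t/2$ stopped at $\vartheta$ is a nonnegative supermartingale. Hence $E\vartheta\le2\Psi(|Y(0)|)$. Since the coefficients are bounded,

$$E|x(\vartheta)-x(0)|\le C\big(E\vartheta+\sqrt{E\vartheta}\big).$$

By Markov's inequality, there is a smaller concentric ball $H'$ from which the state reaches $H\cap\Gamma$ by time $1$, without leaving $H$, with probability at least $1/2$.

From a point $(0,z_0)\in H\cap\Gamma$, the unique solution is $Y=0$, $z=\Phi(\Phi^{-1}(z_0)+t)$, until it reaches the origin. This takes time at most $|\Phi^{-1}(-1)|$. Thus $\pi$ has a positive lower bound on $H'$.

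Now let $x\in G^o\setminus\Gamma$. This set is open and connected, so a smooth path $\varphi:[0,1]\to G^o\setminus\Gamma$ joins $x$ to $H'$. Choose $v>0$ so that the closed $v$-neighborhood of the path lies in $G^o\setminus\Gamma$, and that of its endpoint lies in $H'$.

On this neighborhood, $\sigma^{-1}$ is bounded. A Girsanov transformation, with kernel bounded uniformly in the controls, changes the drift to $\dot\varphi$ until $|x-\varphi|=v$. Under the new measure, the stopped process $x-\varphi$ is a Brownian motion run with a clock of rate at most one. Hence $\max_{[0,1]}|x-\varphi|<v$ with probability at least $P(w^*(1)<v)>0$.

By the Cauchy–Schwarz inequality, the original probability of this event also has a positive lower bound independent of the controls. Restarting at time $1$ completes the proof. $\Box$

**Proof of Theorem IV.1.** Conditions (H1)–(H3) and part (a) follow from the construction and Lemmas IV.2 and IV.5. Part (b) is Lemma IV.6.

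For (c), take any rules $\alpha_1\in\mathcal L_1(\Delta)$ and $\alpha_2\in\mathcal L_2(\Delta')$, and consider two plays.

- Against $\alpha_1$, player 2 follows $\alpha_2$ until $\tau_0$ and then uses the reply of Lemma IV.6. Call this control $u_2$.
- Against $\alpha_2$, player 1 follows $\alpha_1$ until $\tau_0$ and then uses the reply of Lemma IV.6. Call this control $u_1$.

The two plays coincide up to $\tau_0$. Conditioning at that time gives

$$W(x,\alpha_1,u_2)-W(x,u_1,\alpha_2)\ge(1-2\varepsilon)\,\pi(x).$$

The rules were arbitrary, so $V^+(x)-V^-(x)\ge(1-2\varepsilon)\pi(x)$. This is positive by Lemma IV.7.

Positivity of $s$ was used only to locate the zeros of $\sigma$, for (H3), and to reach $H'$ in Lemma IV.7. With $s=0$, condition (H2) and part (b) therefore remain valid, and $V^-<V^+$ on $H'$. $\Box$

## V. Further Remarks

The example does not contradict the theorem of [15], since its covariance vanishes on $\Gamma$. It shows that without ellipticity the passage from discrete to continuous games fails, even though discrete saddle points remain available. To see this, write $\sigma=s_xI$ and $\bar b=\sup|b|$, and consider the chain

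$$p^h(x,x\pm he_j\mid r)=\frac{s_x^2+h\bar b\pm hb_j(x,r)}{12(s_x^2+h\bar b)},\qquad\Delta t^h(x)=\frac{h^2}{6(s_x^2+h\bar b)} .$$

Its increments have mean $b\,\Delta t^h$ and second moment $(s_x^2+h\bar b)I\,\Delta t^h$, and $\Delta t^h\le h/(6\bar b)$. The chain is therefore locally consistent. Its transition probabilities are bi-affine, so the upper and lower dynamic programming equations coincide, as in [15]. Thus $V^{h,+}=V^{h,-}$ for every $h$. By Theorem IV.1, at no point of $G^o\setminus\Gamma$ can these discrete values converge to the upper and lower values of the differential game, respectively.

The hypothesis of Theorem III.1 fails in the example in an explicit way. Mixing $(1,1)$ and $(-1,-1)$ with weights $3/8$ each, and the other two corners of $U^2$ with weights $1/8$ each, gives $f$ mean zero. Under this correlated control, $Y=0$, $z=\Phi(t\wedge c)$ is a solution from the origin for every $c\in F$. No pair of independent mixtures gives $f$ mean zero, which is why the uniqueness hypothesis of [15] does not detect these solutions.

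We have not tried to minimize the dimension. We do not know whether the saddle point can be lost when the noise degenerates at a single point.
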